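# Exact Rates for Scalar Robbins-Monro Estimation of Lipschitz Convex Risk Measures, and a Characterization of Shortfall Risk

Claude

*Autonomous unpublished manuscript*

Dunkel and Weber (2010) estimate Utility-Based Shortfall Risk by a Robbins-Monro recursion whose only state is the current estimate. We determine how far this extends to other law-invariant convex risk measures. Losses are bounded and sampled independently, and the step sizes are $a_n=cn^{-\gamma}$ with $\gamma\in(\frac12,1]$. The update functions may vary with $n$, provided that they are uniformly bounded and uniformly Lipschitz in the estimate. We prove that a continuous risk measure which can be estimated with a nonincreasing error bound $\epsilon_n$ satisfying $\sum a_n\epsilon_n<\infty$ must be a Shortfall Risk. Conversely, if the series diverges and a mild regularity condition holds, every $L^1$-Lipschitz risk measure can be estimated with almost sure error $O(\epsilon_n)$ by a recursion with randomized updates. For Expected Shortfall no randomization is needed. It follows that the rate $n^{-\gamma/2}$ of Dunkel and Weber singles out Shortfall Risk among continuous convex risk measures exactly when $\gamma>2/3$.

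*Subject classifications:* convex risk measures; shortfall risk; expected shortfall; stochastic approximation; elicitability; lower bounds.

## 1. Introduction

A risk measure is useful in practice only if it can be computed from simulated losses. Utility-Based Shortfall Risk (SR) is convenient in this respect, because it is the root of an expectation. Dunkel and Weber (2010) exploit this in the recursion

$$s_{n+1}=\Pi\big[s_n+cn^{-\gamma}\big(l(L_n-s_n)-\lambda\big)\big],\qquad \gamma\in(\tfrac12,1], \tag{1}$$

and in its importance-sampling variants. Their Theorem 3.13 shows, under regularity conditions, that the error is of order $n^{-\gamma/2}$. Nonasymptotic bounds were later given by Hegde et al. (2021).

We ask which other convex risk measures can be estimated by a recursion of this kind. If the update function is the same in every step, there is a familiar obstacle. The mean update is linear in the loss distribution, so the distributions with a given root form a convex set (Osband 1985). Among convex risk measures, this property essentially characterizes SR (Weber 2006, Delbaen et al. 2016). Accordingly, the recursions in use for Expected Shortfall (ES) and for optimized certainty equivalents carry an auxiliary variable; see Bardou et al. (2009), Bercu et al. (2021), and Ghosh et al. (2024). Fissler and Ziegel (2016) and Frongillo and Kash (2021) study how many variables a fixed system of estimating equations needs.

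These results leave open what happens if the update function changes with $n$, which requires no further memory of the data. We settle this case for bounded losses, crude Monte Carlo sampling, and updates that are uniformly bounded and uniformly Lipschitz in $s_n$. Let $(\epsilon_n)$ be a nonincreasing error bound. There are two main results:

(1) If $\sum n^{-\gamma}\epsilon_n<\infty$, then SR is the only continuous convex risk measure that can be estimated with error $O(\epsilon_n)$ (Theorem 3.2).

(2) If the series diverges and Assumption 4.1 holds, then every Lipschitz convex risk measure can be estimated with error $O(\epsilon_n)$, using updates that are randomized independently of the data (Theorem 4.8). For ES the updates can be deterministic (Theorem 5.1).

Thus a scalar recursion does not need convex level sets in order to converge, but it does need them in order to be fast. For $\gamma<1$, the best exponent is $1-\gamma$ for every Lipschitz convex risk measure other than SR. For $\gamma=1$, such a risk measure admits the error $1/\log n$ but not $1/(\log n)^{1+\xi}$ with $\xi>0$, whereas SR admits the root mean square error $n^{-1/2}$.

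Several earlier ideas enter the construction. Cover (1969) showed the power of time-dependent rules for testing with finite memory; for recent bounds on estimation with finitely many bits, see Wu et al. (2026). Our recursions preserve order and are continuous relatives of monotone branching programs (Doron et al. 2021). They erase intermediate results by recomputing them, as in Bennett (1973). To make recomputation from fresh data possible, we round at a random offset, as Impagliazzo et al. (2022) do for statistical queries.

Section 2 fixes the risk measures and the class of recursions. The lower bound is proved in §3, and the matching algorithms are built in §4. In §5 we treat ES and derive the threshold $\gamma=2/3$. Section 6 discusses the scope of the results.

## 2. Risk Measures and Recursions

### 2.1. Convex Risk Measures

We work with losses $L\in L^\infty$ on an atomless probability space. A *convex risk measure* is a convex, increasing, law-invariant functional $\varrho$ with $\varrho(0)=0$ and $\varrho(L+m)=\varrho(L)+m$. If $L$ has law $P$, we write $\varrho(P)$ for $\varrho(L)$ and $P\psi$ for $E[\psi(L)]$.

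We call $\varrho$ *continuous* if, for each compact interval $K$, it is weakly continuous on the laws on $K$. We call it *Lipschitz* if, for each $K$, some constant $C_K$ satisfies $|\varrho(L)-\varrho(L')|\le C_KE|L-L'|$ for all $K$-valued $L,L'$. Lipschitz risk measures are continuous. They include all spectral risk measures with bounded spectrum.

An SR has the form $\varrho(L)=\inf\{s: E[l(L-s)]\le\lambda\}$, where $l:\mathbb R\to\mathbb R$ is convex and increasing and $\lambda$ is interior to its range. ES at level $\alpha\in(0,1)$ is given by

$$\mathrm{ES}_\alpha(P)=\min_v\big(v+\pi_P(v)/\alpha\big),\qquad \pi_P(v)=E[(L-v)^+]; \tag{2}$$

see Rockafellar and Uryasev (2002). The minimum is attained in the convex hull of the support of $P$.

We use two published results.

**(F1)** A continuous convex risk measure is an SR if and only if its level sets $\{P:\varrho(P)=\theta\}$ are closed under mixtures (Weber 2006; Delbaen et al. 2016, §3).

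**(F2)** If $\pi_P\le\pi_Q$ on $\mathbb R$, then $\varrho(P)\le\varrho(Q)$ for every convex risk measure (Bäuerle and Müller 2006).

ES is Lipschitz but is not an SR. Indeed, the point mass at $\frac12$ and the Bernoulli law with mean $\alpha/2$ both have ES equal to $\frac12$, while their mixture with weights $\alpha/2$ and $1-\alpha/2$ has a larger ES.

**Lemma 2.1.** *If $\varrho$ is Lipschitz, there is $\beta\ge1$ such that $|\varrho(P)-\varrho(Q)|\le\beta\max_{[0,1]}|\pi_P-\pi_Q|$ for all laws $P,Q$ on $[0,1]$.*

**Proof.** Let $d\le1$ be the maximum. Obtain $Q'$ from $Q$ by replacing the loss by $2$ with probability $d$. On $[0,1]$ we have $\pi_Q(v)\le1-v$, so

$$\pi_{Q'}(v)=(1-d)\pi_Q(v)+d(2-v)\ge\pi_Q(v)+d\ge\pi_P(v).$$

The difference $\pi_{Q'}-\pi_P$ is constant for $v\le0$ and nonnegative for $v\ge1$. By (F2), $\varrho(P)\le\varrho(Q')\le\varrho(Q)+2C_{[0,2]}d$. Exchanging $P$ and $Q$ completes the proof. □

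### 2.2. Robbins-Monro Schemes

Throughout, fix $c>0$ and $\gamma\in(\frac12,1]$, and put $a_n=cn^{-\gamma}$ and $t_n=a_1+\dots+a_n$. The losses $L_1,L_2,\dots$ are independent with unknown law $P$ on a compact interval $K$.

**Definition 2.2.** A *deterministic scheme* on $K$ is a recursion

$$s_{n+1}=\Pi[s_n+a_nH_n(s_n,L_n)]. \tag{3}$$

Here $\Pi$ is the projection onto a closed interval $\mathcal I$, possibly $\mathbb R$, whose interior contains $K$, and $s_1\in\mathcal I$. The functions $H_n$ are measurable, and for some $\Lambda>0$,

$$|H_n(s,x)|\le\Lambda,\qquad |H_n(s,x)-H_n(s',x)|\le\Lambda|s-s'|\qquad(s,s'\in\mathcal I,\ x\in K,\ n\ge1).$$

In a *randomized scheme*, the sequence $(H_n)$ also depends measurably on a random seed that is independent of the losses.

No function $H_n$ may depend on $P$. The following standard estimate is our benchmark.

**Proposition 2.3.** *For every SR and every $K$, some deterministic scheme satisfies $E(s_n-\varrho(P))^2=O(1/n)$ for all $P$ on $K$.*

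**Proof.** Take $\mathcal I$ compact with right endpoint $b$. The function $g(s)=E[l(L-s)]-\lambda$ is convex and vanishes at $s^*=\varrho(P)$. Moreover, $g(b)\le l(\max K-b)-\lambda<0$. Hence $(s-s^*)g(s)\le-\zeta(s-s^*)^2$ on $\mathcal I$, with $\zeta>0$ independent of $P$. Since $na_n\ge c$, the functions $H_n(s,x)=(l(x-s)-\lambda)/(\zeta na_n)$ define a scheme. It satisfies

$$E(s_{n+1}-s^*)^2\le(1-2/n)E(s_n-s^*)^2+O(n^{-2}),$$

and the claim follows by induction. □

## 3. The Lower Bound

In this section, $(\epsilon_n)$ is positive and nonincreasing with $\sum a_n\epsilon_n<\infty$. Because $\sum a_n^2<\infty$, we may replace $\epsilon_n$ by $\max(\epsilon_n,a_n)$ in the proofs, and so assume $\epsilon_n\ge a_n$.

The idea is as follows. If the iterates stay close to $\theta$ under sufficiently many distributions, then by linearity the updates at $\theta$ nearly cancel under every distribution. A set of such points with positive measure is a barrier that late iterates cannot cross. The scheme then cannot recover from an atypical initial sample.

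### 3.1. Spanning Levels

Let $S\subset\mathbb R$ be finite, let $K$ be its convex hull, and let $\mathcal P_S\subset\mathbb R^S$ be the set of laws with support exactly $S$. A subset of $\mathcal P_S$ is *spanning* if its linear span is $\mathbb R^S$. A deterministic scheme *serves* $P\in\mathcal P_S$ if the sequence $(s_n-\varrho(P))/\epsilon_n$ is tight under $P$.

**Lemma 3.1.** *Fix a deterministic scheme. Let $\Theta$ be the set of all $\theta$ for which the served laws with $\varrho(P)=\theta$ form a spanning set. Then $\Theta$ is Lebesgue null.*

**Proof.** Suppose not. Then $\Theta\subset K$ is nonempty, and we can fix a served law $Q$. Choose $\kappa\in(0,1/500]$ such that the $3\kappa$-neighborhood of $K$ lies in $\mathcal I$. Choose $n_1<n_2<\dots$ with

$$\kappa/2\le\Lambda\sum_{n_r\le n<n_{r+1}}a_n\le\kappa .$$

By monotonicity, the numbers $\bar\epsilon_r=\epsilon_{n_r}$ are summable. For $n_r\le m\le k\le n_{r+1}$, put

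$$W_{m,k}(\theta)=\sum_{n=m}^{k-1}a_nH_n(\theta,L_n),\qquad W_r^*(\theta)=\max_k|W_{n_r,k}(\theta)|.$$

If $\theta\in K$ and $|s_m-\theta|\le\kappa$, the projection is inactive for the rest of the block. Taking all maxima over indices from $m$ to $n_{r+1}$, the Lipschitz condition gives

$$|s_k-s_m-W_{m,k}(\theta)|\le\kappa\max_n|s_n-\theta|, \tag{4}$$

and consequently

$$\max_n|s_n-\theta|\le2|s_m-\theta|+2\max_k|W_{m,k}(\theta)|. \tag{5}$$

*Step 1. If $P$ is served and $\theta=\varrho(P)$, then $\sigma_r:=\max_k\|W_{n_r,k}(\theta)\|_{L^2(P)}=O(\bar\epsilon_r)$.*

Choose $M$ such that $|s_n-\theta|>M\epsilon_n$ has probability below $1/600$ for every $n$. It suffices to consider $r$ with $M\bar\epsilon_r\le\kappa$ and $\sigma_r>\Lambda\bar\epsilon_r$. Let $k$ attain the maximum and write $W=W_{n_r,k}(\theta)$.

The centered summands of $W$ are independent and bounded by $2\sigma_r$. Hence $E(W-EW)^4\le7\sigma_r^4$ and $\|W\|_4\le3\sigma_r$. By the Paley-Zygmund inequality, $|W|\ge\sigma_r/2$ has probability at least $1/144$. Doob's inequality gives $\|W^*_r(\theta)\|_2\le3\sigma_r$, so $2\kappa W_r^*(\theta)>\sigma_r/4$ has probability at most $(24\kappa)^2$.

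Since $1/144>(24\kappa)^2+2/600$, there is an outcome with

$$|W|\ge\sigma_r/2,\qquad 2\kappa W_r^*(\theta)\le\sigma_r/4,\qquad \max\{|s_{n_r}-\theta|,|s_k-\theta|\}\le M\bar\epsilon_r .$$

For this outcome, (4) and (5) yield $\sigma_r/2\le3M\bar\epsilon_r+\sigma_r/4$. Thus $\sigma_r\le12M\bar\epsilon_r$.

*Step 2. If $\theta\in\Theta$, then $E_QW_r^*(\theta)=O(\bar\epsilon_r)$.*

The law $Q$ is a linear combination of served laws with risk $\theta$, and the mean of $W_{n_r,k}(\theta)$ is linear in the law. By Step 1, $\max_k|E_QW_{n_r,k}(\theta)|=O(\bar\epsilon_r)$. If $P$ is one of these served laws, then every function $\psi$ on $S$ satisfies

$$\operatorname{var}_Q\psi\le\max_{x\in S}\frac{Q(x)}{P(x)}\operatorname{var}_P\psi .$$

Summing over the block gives $\operatorname{var}_QW_{n_r,n_{r+1}}(\theta)=O(\bar\epsilon_r^2)$. Doob's inequality proves the claim.

*Step 3. The barrier.*

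By Step 2, $\Theta$ is covered by the closed sets

$$F_N=\{\theta\in K: E_QW_r^*(\theta)\le N\bar\epsilon_r\text{ for all }r\},\qquad N\in\mathbb N.$$

Fix $N$ such that $\Theta\cap F_N$ is not null. Let $\varphi(s)$ be the Lebesgue measure of $F_N\cap(-\infty,s]$. This function is bounded and 1-Lipschitz.

Let $m$ be the first index in $[n_r,n_{r+1})$ with $\operatorname{dist}(s_m,F_N)\le\Lambda a_m$, if there is one. Earlier steps of the block are too short to reach $F_N$, so they leave $\varphi(s_n)$ unchanged. Let $\theta$ be the smallest point of $F_N$ nearest to $s_m$. By (5),

$$|s_{n_{r+1}}-s_m|\le3\Lambda\bar\epsilon_r+2\max_k|W_{m,k}(\theta)|.$$

Both $m$ and $\theta$ are determined by the losses before index $m$. The conditional $Q$-expectation of the last maximum is therefore at most $2N\bar\epsilon_r$. It follows that

$$E_Q\big[\,|\varphi(s_{n_{r+1}})-\varphi(s_{n_r})|\;\big|\;L_1,\dots,L_{n_r-1}\big]\le(3\Lambda+4N)\bar\epsilon_r. \tag{6}$$

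Every finite sequence in $S$ has positive probability under $Q$. Conditionally on it, $\varphi(s_n)$ still converges to $\varphi(\varrho(Q))$ in mean. Summing (6) thus shows that, for *every* sequence of losses in $S$,

$$|\varphi(s_{n_r})-\varphi(\varrho(Q))|\le(3\Lambda+4N)\sum_{r'\ge r}\bar\epsilon_{r'}\longrightarrow0 .$$

Hence $\varphi(\varrho(P))=\varphi(\varrho(Q))$ for every served $P$. So $\Theta$ lies in an interval on which $\varphi$ is constant. Such an interval meets $F_N$ in a null set, which contradicts the choice of $N$. □

### 3.2. Characterization of Shortfall Risk

**Theorem 3.2.** *Let $\varrho$ be a continuous convex risk measure, and let $(\epsilon_n)$ be positive and nonincreasing with $\sum a_n\epsilon_n<\infty$. Suppose that for each finite $S$ one of the following holds:*

(i) *Some deterministic scheme makes $(s_n-\varrho(P))/\epsilon_n$ tight for every $P\in\mathcal P_S$.*

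(ii) *Some randomized scheme satisfies $s_n-\varrho(P)=O(\epsilon_n)$ almost surely for every $P\in\mathcal P_S$.*

*Then $\varrho$ is an SR.*

**Proof.** Fix $S$. Let $\Theta_0$ be the set of all $\theta$ for which $\{P\in\mathcal P_S:\varrho(P)=\theta\}$ is spanning. We first show that $\Theta_0$ is null. In case (i), this is Lemma 3.1.

In case (ii), consider the linearly independent $|S|$-tuples of laws in $\mathcal P_S$ with equal risk. They form a $\sigma$-compact set. Thus $\Theta_0$ is Borel, and lexicographic minima on compact pieces give a Borel choice of a tuple $(P_i(\theta))_i$ with risk $\theta\in\Theta_0$. By Fubini's theorem, some value of the seed yields a deterministic scheme that serves all $P_i(\theta)$ for almost every $\theta\in\Theta_0$. Lemma 3.1 again shows that $\Theta_0$ is null.

Now let $P_0,P_1\in\mathcal P_S$. Suppose that a mixture $P$ of them has risk outside the closed interval between $\varrho(P_0)$ and $\varrho(P_1)$. Choose $\theta\notin\Theta_0$ strictly between $\varrho(P)$ and this interval. A nonzero linear functional $\ell$ vanishes on $\mathcal P_S\cap\{\varrho=\theta\}$. By continuity, this level set contains two distinct points of the segment from $P_0$ to $P_1$. So $\ell$ vanishes on the whole segment.

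After a change of sign, the convex set $\mathcal P_S\cap\{\ell>0\}$ is nonempty. It avoids the level set, so $\varrho-\theta$ has constant sign on it. But its closure contains $P_0$ and $P$, where $\varrho-\theta$ has strictly opposite signs. This is a contradiction.

The risk of a mixture therefore lies between the risks of its two components. By weak approximation with a common finite support, this extends to all compactly supported laws. Now apply (F1). □

**Remark 3.3.** No uniformity in $P$ is assumed, and the scheme may be tailored to the support $S$.

## 4. Algorithms that Attain the Bound

**Assumption 4.1.** The sequence $(\epsilon_n)$ is positive and nonincreasing, and $t_n^{1+\xi}\epsilon_n\to\infty$ for every $\xi>0$.

This assumption covers both sides of the boundary of convergence of $\sum a_n\epsilon_n$. For example, it holds if $\epsilon_n=t_n^{-1}(\log t_n)^{-p}$ for large $n$, with any $p\ge0$.

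The algorithm divides the line into short cells. Within each cell, the iterate carries out a test of whether $\varrho(P)$ lies above or below that cell, and moves accordingly. After an affine change of scale we may take $K=[0,1]$, so that $\varrho(P)\in[0,1]$. Below, $C$ denotes constants that depend only on $c$, $\gamma$, and $\varrho$. Put

$$\eta=2\gamma-1\in(0,1],\qquad \nu=1-\eta/3<1 .$$

### 4.1. Gates

Partition the indices into consecutive *rounds*, each ending as soon as its step sizes sum to at least one. Let $w_n\le a_n$ be the step sizes normalized to sum to one in each round. For $n$ in round $r$ we have $t_n\asymp r$. Since $t_n\le C\sqrt n$,

$$w_n\le Cr^{-1-\eta}. \tag{7}$$

A *gate* of length $N$ is a rule that can be started in any round and prescribes the steps of $N$ consecutive rounds. Each step must be an increasing map $s\mapsto s+w_nh_n(s,L_n)$ of $[0,1]$, where $h_n(\cdot,x)$ is 2-Lipschitz and vanishes at $0$ and $1$. Let $G$ be the composition of these random maps. We say that the gate *raises* if $G(\frac14)\ge\frac34$, and that it *lowers* if $G(\frac34)\le\frac14$.

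A gate can be run in any compact interval by affine conjugation, with points outside the interval left fixed. This preserves the Lipschitz constant. Gates in intervals with disjoint interiors can be run simultaneously, the shorter ones being padded with idle rounds.

Let $\Gamma$ be the piecewise linear map through $(0,0)$, $(\frac14,\frac38)$, $(\frac34,\frac58)$, and $(1,1)$. Each of $\phi=\Gamma$ and $\phi=\Gamma^{-1}$ can be applied in one round. To see this, put $\phi_t=(1-t)\,\mathrm{id}+t\phi$ and use the steps

$$\phi_{t+w_n}\circ\phi_t^{-1}=\mathrm{id}+w_n(\phi-\mathrm{id})\circ\phi_t^{-1},$$

where $t$ is the weight already spent in the round. All slopes of $\phi$ lie in $[\frac12,2]$, so $(\phi-\mathrm{id})\circ\phi_t^{-1}$ is 2-Lipschitz.

**Lemma 4.2.** *Let $\psi:[0,1]\to[-4,4]$ be measurable, $\tau\in(0,1]$, and $M\in\mathbb N$. There is a gate $\mathrm{Lin}(\psi)$ of length $M+2\lceil\log_2(32/\tau)\rceil$ that raises if $P\psi\ge\tau$ and lowers if $P\psi\le-\tau$, outside a failure event. If the gate starts in round $r$ or later, $\operatorname{var}_P\psi\le V$, and $\sup\psi-\inf\psi\le h$, then the failure probability is at most*

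$$2\exp\Big(-\frac{r^{1+\eta}M\tau^2}{C(V+h\tau)}\Big). \tag{8}$$

**Proof.** Let $k=\lceil\log_2(32/\tau)\rceil$. First apply $\Gamma^k$, which sends $\frac14$ and $\frac34$ to $\frac12\mp2^{-k-2}$. Then use, for $M$ rounds,

$$h_n(s,x)=\frac{\psi(x)}{32M}\min\{4s,\,1,\,4(1-s)\}.$$

The two points move by at most $\frac18$ and so stay in $[\frac14,\frac34]$. They are translated by exactly $\hat\psi/32$, where $\hat\psi=M^{-1}\sum w_n\psi(L_n)$. Finally apply $\Gamma^{-k}$.

The gate raises if $\hat\psi\ge\tau/2$ and lowers if $\hat\psi\le-\tau/2$. Bernstein's inequality and (7) bound the probability of $|\hat\psi-P\psi|>\tau/2$ by (8). □

The choices $\psi\equiv\pm1$, $\tau=M=1$ give *constant gates* $\top$ and $\bot$, which always raise and always lower, respectively. The next lemma provides branching. The gate $T$ selects a branch, and $T'$ erases the record of the selection.

**Lemma 4.3.** *Given gates $T,A,B,T'$, there is a gate $[T,A,B,T']$ such that:*

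(1) *it raises if $T$ and $A$ raise, or if $T'$ and $B$ raise;*

(2) *it lowers if $T$ and $B$ lower, or if $T'$ and $A$ lower.*

*Its length is $\operatorname{len}T+\max(\operatorname{len}A,\operatorname{len}B)+\operatorname{len}T'+2$.*

**Proof.** Apply $\Gamma$, and run $T$ in $[\frac14,\frac34]$. Next run $B$ in $[0,\frac12]$ and $A$ in $[\frac12,1]$ simultaneously. Then run $T'$ in $[\frac14,\frac34]$, and apply $\Gamma^{-1}$.

Follow the point $\frac14$, which first moves to $\frac38$. If $T$ and $A$ raise, it moves to at least $\frac58$ and then to at least $\frac78$, where $T'$ does not affect it. In every case it is at least $\frac14$ after $T$. So if $B$ and $T'$ raise, it moves to at least $\frac38$ and then to at least $\frac58$. In both situations it ends at $\frac34$ or above. This proves (1), and reflection about $\frac12$ gives (2). □

### 4.2. Threshold Tests

**Definition 4.4.** A *test family* for $\varrho$ consists of finite sets $\mathcal U(\Delta)$ and gates $G^\pm(\theta,\Delta,u)$ of length at most $C\Delta^{-\nu}$, for $\theta\in\mathbb R$, $\Delta\in(0,1]$, and $u\in\mathcal U(\Delta)$. For each $P$ and $\Delta$, at least half of the elements of $\mathcal U(\Delta)$ are designated *good*, and the following must hold outside a failure event:

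- $G^+$ lowers if $\varrho(P)\le\theta$. It raises if $\varrho(P)\ge\theta+\Delta$ and $u$ is good.
- $G^-$ raises if $\varrho(P)\ge\theta$. It lowers if $\varrho(P)\le\theta-\Delta$ and $u$ is good.

For a gate started in round $r$ or later, the failure probability must be at most

$$C\Delta^{-1}\exp\big(-r^{1+\eta}\Delta^{1+2\eta/3}/C\big). \tag{9}$$

For $\theta<-1$ both gates are $\top$, and for $\theta>2$ both are $\bot$.

The essential requirement is $\nu<1$. It can be met because a convex Lipschitz function is described to precision $D$ by about $D^{-1/2}$ numbers; compare Bronshtein (1976).

**Proposition 4.5.** *Every Lipschitz convex risk measure has a test family.*

**Proof.** Take $\beta$ from Lemma 2.1. Let $i$ be the least positive integer with $5\beta i2^{-i}<\Delta$, and put $D=2^{-i}$. Then $D\asymp\Delta/\log(2/\Delta)$. Let $\mathcal U(\Delta)$ consist of the $4/D$ multiples of $D/4$ in $[0,1)$, and fix $u\in\mathcal U(\Delta)$.

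*Step 1. A decision tree.* For a dyadic interval $I=[v_0,v_1]\subset[0,1]$ with midpoint $v$, put $\psi_I(x)=\operatorname{dist}(x,\mathbb R\setminus I)$ and

$$q_I=P\psi_I=\pi_P(v_0)+\pi_P(v_1)-2\pi_P(v). \tag{10}$$

We say that $I$ has level $k$ if $|I|=2^{-k}$. The numbers $q_I$ of level $k$ sum to at most $2^{-k-1}$. We add an index $*$ with $|*|=1$, $\psi_*(x)=x/2$, and $q_*=P\psi_*=\pi_P(0)/2$.

To *visit* $I$ means to determine $z_I=\lfloor q_I/D+u\rfloor\in\{0,\dots,2^{i-1}\}$ by bisection. This takes at most $i$ queries of the form "is $P\psi\ge0$?", where $\psi=\psi_I-D(z-u)$ for an integer $z$. We visit $*$ and $[0,1]$. Whenever a visited interval has $z_I\ge2$, we *split* it and visit both halves, proceeding level by level. This defines a binary decision tree, in which each law follows one path. A branch that no law follows is replaced by a leaf.

A split interval has $q_I>D$. Hence only levels below $i$ are visited, and at most $\min(2^k,2^{-k}/D)$ intervals of level $k$ are split. Each law therefore causes at most $CD^{-1/2}$ visits.

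*Step 2. Accuracy.* Suppose $P$ and $P'$ reach the same leaf. Their visited coefficients $q_I$ differ by less than $D$. The functions $\pi_P$ and $\pi_{P'}$ vanish at $1$ and differ by at most $2D$ at $0$. By (10) and induction on the level, they differ by at most $(2+i/2)D$ at all endpoints of visited intervals.

The visited intervals that are not split cover $[0,1]$, and each has $q_I<2D$. On such an interval, the gap between $\pi_P$ and its chord is concave, vanishes at the endpoints, and equals $q_I/2$ at the midpoint. It thus lies in $[0,2D]$, and the same holds for $P'$. Therefore $|\pi_P-\pi_{P'}|\le5iD$, and Lemma 2.1 gives $|\varrho(P)-\varrho(P')|<\Delta$.

Assign $\top$ to a leaf if every law reaching it has risk above $\theta$, and assign $\bot$ otherwise. Then $P$ reaches $\bot$ if $\varrho(P)\le\theta$, and it reaches $\top$ if $\varrho(P)\ge\theta+\Delta$.

*Step 3. Good offsets.* Put $\tau_I=D|I|/(32i)$. Call $u$ good if

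$$\operatorname{dist}(q_I/D+u,\mathbb Z)\ge2\tau_I/D$$

for $I=*$ and for all $I$ of level below $i$. Modulo one, the excluded offsets form $2^i$ arcs of total length $4(i+1)/(32i)\le\frac14$. These arcs contain at most $1/D+2^i=2/D$ points of $\mathcal U(\Delta)$. So at least half of the offsets are good. If $u$ is good, every query made during the visit to $I$ has $|P\psi|\ge2\tau_I$.

*Step 4. The gate.* We work upward from the leaves. Consider a node with query $\psi$ in the visit to $I$. Let $A$ and $B$ be the gates of its "yes" and "no" children. Assign to the node the gate

$$[\,\mathrm{Lin}(\psi-\tau_I),\ A,\ B,\ \mathrm{Lin}(-\psi-\tau_I)\,],$$

where both linear gates have tolerance $\tau_I$ and a parameter $M_I$ chosen below.

Suppose these two linear gates do not fail. If $P\psi\ge0$, the second one lowers, so the node gate lowers whenever $A$ does. If $P\psi\ge2\tau_I$, the first one raises, so the node gate also raises whenever $A$ does. Symmetrically, if $P\psi<0$, the node gate lowers whenever $B$ does. If $P\psi\le-2\tau_I$, it also raises whenever $B$ does.

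By induction, the gate at the root behaves as required of $G^+$, unless a linear gate on the path of $P$ fails. To obtain $G^-$, use the same tree for $-\varrho$ and $-\theta$, and conjugate the resulting gate by $s\mapsto1-s$.

*Step 5. Length and failure probability.* Put $V_*=V_{[0,1]}=1$. For a visited interval $I$ with parent $I'$, put $V_I=|I|D(z_{I'}+1)$. This number is determined by earlier answers. Since $\psi_I\le\min(|I|,\psi_{I'})$ and $q_{I'}>D$, along the path of $P$ we have

$$\operatorname{var}_P\psi_I\le|I|q_{I'}\le V_I\le3|I|q_{I'} .$$

The numbers $V_I$ of the visited intervals of level $k\ge1$ thus sum to at most $6\cdot4^{-k}$. Choose

$$M_I=\big\lceil D^{1+\eta/2}(V_I+|I|\tau_I)/\tau_I^2\big\rceil .$$

Along a path, the terms $V_I/\tau_I^2$ sum to at most $Ci^2D^{-2}$ per level, and $|I|/\tau_I=32i/D$ for each visit. There are at most $i$ levels, $CD^{-1/2}$ visits, and $i$ queries per visit. By Lemma 4.3, the length of the root gate is the largest total cost of a path. It is therefore at most

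$$Ci^2D^{-1/2}+Ci^4D^{-1+\eta/2}\le C\Delta^{-\nu}.$$

By (8), each linear gate on the path of $P$ fails with probability at most $2\exp(-r^{1+\eta}D^{1+\eta/2}/C)$. Since $D^{1+\eta/2}\ge\Delta^{1+2\eta/3}/C$, a union bound gives (9). □

### 4.3. The Algorithm

Fix a test family. For $0<\delta\le\Delta\le1$, a *sweep* with mesh $\delta$ and margin $\Delta$ proceeds as follows:

- Draw $u$ uniformly from $\mathcal U(\Delta)$, independently of everything else.
- For all $k\in\mathbb Z$ simultaneously, run $G^-(k\delta,\Delta,u)$ in $[(k-\frac12)\delta,(k+\frac12)\delta]$.
- Then, for all $k\in\mathbb Z$ simultaneously, run $G^+(k\delta,\Delta,u)$ in $[k\delta,(k+1)\delta]$.

Write $s^*=\varrho(P)$. A *bracket* for the current iterate $s$ is a pair of integers $k^-,k^+$ with

$$k^-\delta\le s^*\le k^+\delta,\qquad (k^--\tfrac14)\delta\le s\le(k^++\tfrac14)\delta .$$

Its *radius* is $R=\max(s^*-k^-\delta,\,k^+\delta-s^*)$. A bracket with $R\le|s-s^*|+\delta$ always exists.

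**Lemma 4.6.** *Suppose no gate of a sweep fails. Then a bracket remains valid after the sweep, and $|s-s^*|\le R+\delta$ throughout the sweep. If $u$ is good, each end of the bracket at distance at least $\Delta$ from $s^*$ can afterwards be moved inward by $\delta$.*

**Proof.** We measure positions in units of $\delta$ and use that all steps are increasing maps.

Let $k=k^-$. The gate $G^-$ with threshold $k\delta$ raises. The position therefore stays at least $k-\frac12$ during the first layer, is at least $k+\frac14$ after it, and stays at least $k$ during the second layer. If $s^*\ge k\delta+\Delta$ and $u$ is good, the gate $G^+$ with the same threshold also raises. The final position is then at least $k+\frac34$, and $(k+1)\delta\le s^*$.

Let $k=k^+$. The position stays at most $k+\frac12$ during the first layer and at most $k+1$ during the second. It ends at most at $k+\frac14$, because the gate $G^+$ with threshold $k\delta$ lowers. If $s^*\le k\delta-\Delta$ and $u$ is good, the first layer brings it to at most $k-\frac14$. The gate $G^+$ with threshold $(k-1)\delta\ge s^*$ then brings it to at most $k-\frac34$. □

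Now let $(\epsilon_n)$ satisfy Assumption 4.1 and $\sum a_n\epsilon_n=\infty$. For $j\ge1$, *epoch* $j$ consists of the rounds $2^j\le r<2^{j+1}$. Let $N_j$ be its first index, and set

$$\delta_j=\min\{2^{-j},\epsilon_{N_{j+2}}/5\},\qquad m_j=2^j\delta_j .$$

Epoch $j$ contributes at most $C2^j\epsilon_{N_j}$ to $\sum a_n\epsilon_n$, and $t_{N_j}\asymp2^j$. Hence

$$m_j\le1,\qquad m_j=2^{-o(j)},\qquad \sum_jm_j=\infty. \tag{11}$$

Fix $\mu\in(\nu,1)$. In epoch $j$ we run stages $i=1,\dots,i_j$ in this order, where $i_j=\lfloor\log_2(1/\delta_j)\rfloor$. Stage $i$ consists of $\lfloor c_12^{j-\mu i}\rfloor$ sweeps with mesh $\delta_j$ and margin $2^{-i}$. Together the stages take at most $Cc_12^j\sum_i2^{-(\mu-\nu)i}$ rounds, so they fit into the epoch if $c_1>0$ is small. All other rounds are idle.

Each resulting update $H_n$ is 2-Lipschitz, since $w_n\le a_n$. It vanishes on a grid of mesh at most one and is therefore bounded by $2$. We have thus defined a randomized scheme with $\mathcal I=\mathbb R$, whose seed is the sequence of offsets.

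### 4.4. Rate of Convergence

**Proposition 4.7.** *For every $P$ on $[0,1]$ and every starting value, this scheme almost surely satisfies $|s_n-s^*|\le\epsilon_n$ for all large $n$.*

**Proof.** Epoch $j$ uses at most $C2^j/\delta_j$ nonconstant gates $G^\pm$. By (9) and (11), each fails with probability at most $\exp(-2^{\eta j/3-o(j)})$. Each stage has at least $2^{(1-\mu)j-o(j)}$ sweeps, whose offsets are independently good with probability at least $\frac12$. By Hoeffding's inequality and the Borel-Cantelli lemma, almost surely the following holds for all large $j$: no gate fails, and at least a third of the offsets in every stage are good. We consider only such $j$.

At the start of epoch $j$, choose a bracket of radius $R_j\le|s_{N_j}-s^*|+\delta_j$. Update it according to Lemma 4.6, and let $R_j'$ be its final radius. Then

$$R_{j+1}\le R_j'+2\delta_j . \tag{12}$$

The radius never increases within an epoch. With $c_2=\min(c_1/6,\frac12)$, stage $i$ turns a radius $R$ into a radius of at most

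$$\max\{R-c_2m_j2^{-\mu i},\ 2^{-i}\}. \tag{13}$$

Put $b_j=(c_2m_j)^{1/(1-\mu)}\le\frac12$. By (11), $b_j=2^{-o(j)}$. Hence $16\delta_j\le\min(b_j,b_{j+1})$ for large $j$.

*Case 1: $R_j\le b_j$.* We claim that the radius after stage $i$ is at most $2^{-i}$. This is clear if $2^{-i}\ge b_j$. Otherwise $c_2m_j2^{-\mu i}\ge2^{-i}$, and the claim follows from (13) by induction on $i$. Hence $R'_j\le2\delta_j$, and (12) gives $R_{j+1}\le4\delta_j\le b_{j+1}$. So once Case 1 occurs for a large $j$, it persists.

*Case 2: $R_j>b_j$.* Put $e=\min(R_j,1)$ and $x=c_2m_je^\mu=b_j^{1-\mu}e^\mu$, so that $b_j\le x\le e$. There is a stage $i$ with $e/4<2^{-i}\le e/2$. Applying (13) to it gives $R_j'\le R_j-x/4$, and (12) gives $R_{j+1}\le R_j-x/8$. The function

$$\Psi(R)=\int_0^R\min(y,1)^{-\mu}\,dy$$

is finite because $\mu<1$. Its integrand is nonincreasing, so $\Psi(R_{j+1})\le\Psi(R_j)-c_2m_j/8$. Since $\Psi\ge0$ and $\sum m_j=\infty$, Case 2 cannot hold for all large $j$.

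Therefore $R_{j+1}\le4\delta_j$ for all large $j$. For $n$ in epoch $j+1$, Lemma 4.6 gives $|s_n-s^*|\le5\delta_j\le\epsilon_{N_{j+2}}\le\epsilon_n$. □

Propositions 4.5 and 4.7 together prove the following theorem.

**Theorem 4.8.** *Let $\varrho$ be a Lipschitz convex risk measure and $K$ a compact interval. Suppose that Assumption 4.1 holds and $\sum a_n\epsilon_n=\infty$. Then there is a randomized scheme such that, for every $P$ on $K$, almost surely $|s_n-\varrho(P)|\le\epsilon_n$ for all large $n$.*

Call $(\epsilon_n)$ *attainable* for $\varrho$ if, for each $K$, some randomized scheme has error $O(\epsilon_n)$ almost surely under every $P$ on $K$. Theorems 3.2 and 4.8 give an exact criterion.

**Corollary 4.9.** *Let $\varrho$ be a Lipschitz convex risk measure that is not an SR. Under Assumption 4.1,*

$$(\epsilon_n)\text{ is attainable}\iff\sum_nn^{-\gamma}\epsilon_n=\infty .$$

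**Remark 4.10.** Let $p\ge0$. For $\gamma<1$, the error $n^{-(1-\gamma)}(\log n)^{-p}$ is attainable for such a risk measure exactly when $p\le1$. For $\gamma=1$, the same is true of $(\log n)^{-1}(\log\log n)^{-p}$.

## 5. Application: Expected Shortfall

The random offsets in §4 keep the queries away from their decision boundaries. For ES they can be dispensed with. We search for the minimizer in (2) by bisection, and an undecided query then means that the current point is already nearly optimal.

### 5.1. A Deterministic Scheme

**Theorem 5.1.** *For $\varrho=\mathrm{ES}_\alpha$, the scheme in Theorem 4.8 can be chosen deterministic.*

**Proof.** By Proposition 4.7, it suffices to give a test family in which every $\mathcal U(\Delta)$ is a singleton. Let $\theta\in[-1,2]$ and $D=\alpha\Delta/5$. On $[0,1]$, consider the convex, 1-Lipschitz function

$$f(v)=\alpha v+\pi_P(v)-\alpha\theta-4D,$$

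and its subgradient $f'(v)=\alpha-P((v,1])$. By (2), $\mathrm{ES}_\alpha(P)\ge\theta+\Delta$ implies $\min f\ge D$, and $\mathrm{ES}_\alpha(P)\le\theta$ implies $\min f\le-4D$.

For a dyadic interval $I$ with midpoint $v$, the quantities $f(v)$, $2D-f'(v)$, and $2D+f'(v)$ are expectations of known functions bounded by $4$. Let $Y_I$, $T_I$, and $T_I'$ be the corresponding gates from Lemma 4.2, with $\tau=D$ and $M=\lceil D^{-1+\eta/2}\rceil$. If $|I|\le D$, put $G_I=Y_I$. Otherwise let $I_0$ and $I_1$ be the left and right halves of $I$, and put

$$Z_I=[T_I,G_{I_1},G_{I_0},T'_I],\qquad G_I=[Y_I,Z_I,\bot,\bot].$$

By Lemma 4.3, $G_I$ raises if both $Y_I$ and $Z_I$ raise, and it lowers if either of them lowers. Suppose that no linear gate fails.

If $\min f\ge D$, every $Y_I$ raises. At least one of $T_I$ and $T_I'$ always raises. By induction from the leaves, every $G_I$ raises.

If $\min f\le-4D$, we show by induction that $G_I$ lowers whenever $I$ contains a minimizer of $f$. There are three cases.

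- If $|I|\le D$ or $|f'(v)|\le3D$, then $f(v)\le\min f+3D\le-D$, so $Y_I$ lowers.
- If $|I|>D$ and $f'(v)>3D$, then $I_0$ contains the minimizer. Both $T_I$ and $G_{I_0}$ lower, so $Z_I$ lowers.
- If $|I|>D$ and $f'(v)<-3D$, then $I_1$ contains the minimizer. Both $T_I'$ and $G_{I_1}$ lower, so $Z_I$ lowers.

Thus $G^+(\theta,\Delta)=G_{[0,1]}$ behaves as required. Its length is at most

$$C\log(1/D)\big(M+\log(1/D)\big)\le C\Delta^{-\nu}.$$

It contains at most $C/\Delta$ linear gates, so (8) implies (9). Finally, for $\theta\in[-1,2]$ take $G^-(\theta,\Delta)=G^+(\theta-\Delta,\Delta)$. □

### 5.2. The Threshold $\gamma=2/3$

We can now say exactly when the rate in Theorem 3.13 of Dunkel and Weber (2010) is specific to SR.

**Corollary 5.2.** *Consider the following property of a continuous convex risk measure $\varrho$: for each $K$, some deterministic scheme makes $n^{\gamma/2}(s_n-\varrho(P))$ tight for every $P$ on $K$.*

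(1) *If $\gamma\in(\frac23,1]$, then $\varrho$ has this property if and only if it is an SR.*

(2) *If $\gamma\in(\frac12,\frac23]$, then $\mathrm{ES}_\alpha$ has this property for every $\alpha\in(0,1)$. One can even achieve $n^{\gamma/2}(s_n-\mathrm{ES}_\alpha(P))\to0$ almost surely.*

**Proof.** For $\gamma>\frac23$, the series $\sum n^{-3\gamma/2}$ converges, so (1) follows from Theorem 3.2 and Proposition 2.3. For $\gamma\le\frac23$, apply Theorem 5.1 with $\epsilon_n=n^{-(1-\gamma)}/\log(n+1)$, and note that $1-\gamma\ge\gamma/2$. □

## 6. Concluding Remarks

For scalar Robbins-Monro schemes, Lipschitz convex risk measures fall into two classes. Shortfall Risk can be estimated with root mean square error $O(n^{-1/2})$. All the others share the criterion of Corollary 4.9, regardless of how many auxiliary variables a fixed system of estimating equations would need.

The lower bound concerns error bounds that hold at all large $n$ for the iterates of a one-dimensional recursion. It does not apply to Polyak-Ruppert averages, which keep a second variable, or to importance sampling that uses knowledge of the portfolio model. The algorithms of §§4 and 5 serve to show that the bound is sharp. Their updates become increasingly intricate, and we do not propose them as replacements for the two-variable recursions for ES. We do not know whether randomization can be removed from Theorem 4.8 for every Lipschitz convex risk measure.
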